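# Convex Equilibrium-Free Analysis of Discrete-Time Systems with Independent Memoryless Nonlinearities: A Dimension-Free Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the conservativeness of the constant-matrix linear matrix inequality (LMI) test for universal shifted stability. We consider the class of all discrete-time systems that consist of a given linear part and independent, memoryless, time-invariant nonlinearities with given global Lipschitz bounds. We prove that the worst-case convergence rate of this class and the rate certified by the LMI agree up to a universal factor, whatever the number of states and nonlinearities. In particular, if the class converges uniformly at a rate below $1/10$, then the LMI is feasible and every member is incrementally stable. For slower classes, we bound the factor lost in the admissible Lipschitz constant in two ways. One bound depends only on the minimal polynomial of the stable linear part. The other is $(40m/\varepsilon)^4$ for $m$ nonlinearities and uniform rate $1-\varepsilon$. Examples show that a loss of order $1/\varepsilon$ does occur and that independence of the nonlinearities cannot be dropped.

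## 1 Introduction

Tracking and disturbance rejection require stability of all forced equilibria of a system, which is called *Universal Shifted* (US) stability. Koelewijn, Weiland and Tóth [1, 2] gave convex tests for this property. For *Discrete-Time* (DT) systems, they embed the Jacobian in a *Linear Parameter-Varying* (LPV) representation and search for a quadratic function of the state increment by an LMI.

They observe in [1, Section 5] that this LMI proves more than was asked. It ignores the fact that the increments are time differences of a single trajectory, and therefore it also certifies incremental stability. How much is lost in this way is left open. An answer requires a converse theorem: if all nonlinear systems that share an embedding are US stable, how far can the LMI be from feasible?

Deciding stability for such a class is the multivariable form of Kalman's problem [3]. Stability of the frozen Jacobians is not sufficient [4, 5], and Zames–Falb multipliers improve on the LMI by using time invariance [6]. General necessity theorems for convex tests enlarge the class of nonlinearities. They admit memory or time variation [7, 8], relations defined by quadratic constraints [9], or Kronecker copies of the linear part [10]. They therefore do not produce a memoryless, time-invariant nonlinearity for the given system.

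Known comparisons also give reasons to expect a loss that grows with the dimension. For general sets of $n\times n$ matrices, quadratic certificates can overestimate the joint spectral radius by $\sqrt n$ [11]. For constant complex gains, the gap of diagonal scaling is unbounded [12]. The matrix cube theorem [13] is dimension-free, but in this setting it only compares two quadratic certificates.

We show that the loss in rate does not grow with the dimension. To our knowledge, this is the first such converse for time-invariant memoryless nonlinearities. The contributions are as follows.

- **C1:** The worst-case US rate, the joint spectral radius of the embedding and the LMI rate agree up to universal factors. The first two agree asymptotically for small and for large rates. (Theorems 1 and 2, Corollary 1)
- **C2:** The loss in the admissible Lipschitz constant has a bound that is independent of the number of nonlinearities. At a given rate, it also has a bound that is independent of the linear part. Corresponding converses hold for the $\ell_2$-gain. (Theorems 3 and 4, Corollary 2)
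- **C3:** Some loss is unavoidable, and no such converse holds for the frozen Jacobians or for general polytopic embeddings. (Propositions 1–3)

Section 2 defines the class and the three rates. Section 3 compares the rates, Section 4 treats stability margins, and Section 5 treats performance. Examples are given in Section 6 and conclusions in Section 7. The proofs are in the appendix.

**Notation.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\rho(A)$ is the spectral radius. For a partitioned vector $p=\mathrm{col}(p_1,\dots,p_m)$, we write $|p|=(\|p_1\|,\dots,\|p_m\|)$. Inequalities between vectors hold entrywise. $K_G<1.783$ is the real Grothendieck constant [14].

## 2 Equilibrium-Free Stability of a Class of Systems

### 2.1 Nonlinear system

We consider DT systems of the form
$$
x(t+1)=Ax(t)+\beta\sum_{i=1}^m B_i\,\varphi_i\big(C_ix(t)\big)+B_{\rm w}w(t),\qquad z(t)=C_{\rm z}x(t), \tag{1}
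$$
with $x(t)\in\mathbb R^n$ and $\beta\ge0$. The real matrices are given, and the $B_i$ and $C_i$ are nonzero. Each $\varphi_i$ is a continuously differentiable, $1$-Lipschitz map between Euclidean spaces, whose dimensions are arbitrary.

We denote by $\mathfrak F(\beta)$ the class of all systems (1), where the $\varphi_i$ are chosen independently of each other. With $B=[B_1\ \cdots\ B_m]$ and $C=\mathrm{col}(C_1,\dots,C_m)$, the state Jacobian of every member lies in
$$
\mathcal A(\beta)=\{A+\beta B\Delta C\mid \Delta=\mathrm{diag}(\Delta_1,\dots,\Delta_m),\ \|\Delta_i\|\le1\}.
$$
This is a global version, without rate bounds, of the differential parameter-varying embedding of [1]. It includes embeddings by interval matrices, with one scalar channel for each varying entry of the Jacobian. An omitted argument $\beta$ means $\beta=1$.

### 2.2 Three rates

**Definition 1 (US rate and US boundedness).** The *US rate* $\rho_{\rm s}(\beta)$ is the infimum of all $r>0$ for which there is a $c$ such that
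$$
\|x(t)-x_*\|\le c\,r^t\,\|x(0)-x_*\|,\qquad t\ge0, \tag{2}
$$
for every member of $\mathfrak F(\beta)$, every equilibrium $(x_*,w_*)$ of that member, and every solution with $w\equiv w_*$. The class is *US bounded* if each of these solutions is bounded.

US boundedness asks for no uniformity. It holds, for example, if every equilibrium of every member is globally asymptotically stable.

The class is invariant under shifting an equilibrium to the origin. Hence it suffices to consider $\varphi_i(0)=0$, $x_*=0$ and $w\equiv0$. By mollification and continuity on each finite horizon, (2) then extends to nondifferentiable $1$-Lipschitz maps $\varphi_i$. We use both facts without further comment.

**Definition 2 (LPV rate and convex rate).** The *LPV rate* is the joint spectral radius
$$
\rho_{\rm p}(\beta)=\lim_{T\to\infty}\ \max_{\mathsf A_t\in\mathcal A(\beta)}\|\mathsf A_T\cdots\mathsf A_1\|^{1/T}.
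$$
The *convex rate* $\rho_{\rm c}(\beta)$ is the infimum of all $r>0$ for which there are $M\succ0$ and $d_1,\dots,d_m>0$ such that, for all $x$ and $p$,
$$
(Ax+\beta Bp)^\top M(Ax+\beta Bp)-r^2x^\top Mx+\sum_{i=1}^m d_i\big(\|C_ix\|^2-\|p_i\|^2\big)\le0. \tag{3}
$$

For fixed $r$, (3) is a single LMI. It implies $\mathsf A^\top M\mathsf A\preceq r^2M$ on $\mathcal A(\beta)$, which for $r\le1$ gives the stability part of the condition in [1, Theorem 6]. Any upper bound on $\rho_{\rm c}$ therefore also applies to that condition.

The difference of two solutions of (1) with the same input evolves by matrices from $\mathcal A(\beta)$. Hence $\rho_{\rm p}<1$ implies incremental exponential stability, and
$$
\rho(A)\le\rho_{\rm s}\le\rho_{\rm p}\le\rho_{\rm c}.
$$

## 3 Converse Analysis of Rates

### 3.1 From memoryless nonlinearities to arbitrary scheduling

A scheduling variable can take a new value at every time, whereas a nonlinearity must repeat its output whenever its input repeats. The first theorem limits the effect of this restriction.

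**Theorem 1 (US rate versus LPV rate).** Let $R=\rho_{\rm p}$. Let $\kappa=2$ in general and $\kappa=1$ if $A=0$.

1. If $R<1/3$, then $\rho_{\rm s}\ge R(1-3R)/(1-R)$.
2. If $R\ge1/6$, then $\rho_{\rm s}\ge1/10$.
3. If $R>4\kappa$ and $0<r<\frac12\big(R+\sqrt{R^2-4\kappa R}\big)$, then some member of $\mathfrak F$, with smooth $\varphi_i$ and $\varphi_i(0)=0$, has a solution under $w\equiv0$ that satisfies $\|x(t)\|\ge cr^t$ for some $c>0$ and all $t$.

*Proof.* See Appendix A.2.

The proof builds the nonlinearities one time step at a time. For growing solutions, it extends them outwards. For decaying solutions, it modifies them near the origin and estimates the effect on the earlier trajectory. The errors of all channels are measured together in an extremal seminorm of the embedding, which is why $m$ does not appear.

### 3.2 From arbitrary scheduling to the LMI

**Theorem 2 (LPV rate versus convex rate).** It holds that $\rho_{\rm c}\le(1+K_G)\rho_{\rm p}$. If $A=0$, then $\rho_{\rm c}\le K_G\,\rho_{\rm p}$.

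*Proof.* See Appendix A.3.

The proof combines Krivine's lattice form of Grothendieck's inequality [15] with the separation argument behind [7, 8]. For $A=0$, the statement is essentially a known change-of-density principle from operator theory, compare [16]. Together with Theorem 1, it gives the main result.

**Corollary 1 (Dimension-free converse).** For all $n$, $m$ and block dimensions:

1. $\rho_{\rm s}\le\rho_{\rm c}\le223\,\rho_{\rm s}$.
2. If $\rho_{\rm s}<1/10$, then $\rho_{\rm c}\le4.7\,\rho_{\rm s}<1/2$. Thus (3) is feasible with $r<1$, and every member of $\mathfrak F$ is incrementally exponentially stable.
3. If $\mathfrak F$ is US bounded, then $\rho_{\rm p}\le4\kappa$ and $\rho_{\rm c}<23$.
4. $\rho_{\rm s}/\rho_{\rm p}\to1$ as $\rho_{\rm p}\downarrow0$ or $\rho_{\rm p}\to\infty$, uniformly over all $(A,B,C)$.

Indeed, Theorem 1 gives $\rho_{\rm s}\ge\frac35\rho_{\rm p}$ for $\rho_{\rm p}\le\frac16$, $\rho_{\rm s}\ge\frac1{80}\rho_{\rm p}$ for $\frac16\le\rho_{\rm p}\le8$, and $\rho_{\rm s}\ge\frac12\rho_{\rm p}$ for $\rho_{\rm p}>8$. All four items now follow from Theorems 1 and 2.

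No valid test that uses only the embedding can certify a rate below $\rho_{\rm s}$. Corollary 1 therefore limits the improvement available from every such test, including parameter-dependent storage functions, dynamic multipliers and any refinement of velocity analysis.

## 4 Converse Analysis of Stability Margins

For fast-sampled systems, all three rates are close to one. It is then more informative to keep the linear part fixed and ask how much the Lipschitz constant must be reduced before the LMI proves stability.

### 4.1 Any number of nonlinearities

Let $\chi$ be a real monic polynomial of degree $\ell$ with all roots in the open unit disc. Write the remainder of $\lambda^{k-1}$ modulo $\chi$ as $\sum_{j<\ell}\alpha_{kj}\lambda^j$. These coefficients are entries of powers of the companion matrix of $\chi$, so
$$
\Gamma(\chi):=\sum_{k\ge1}\sum_{j=0}^{\ell-1}|\alpha_{kj}|\,8^{j+1}<\infty .
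$$

**Theorem 3 (Margin independent of the network size).** Suppose that $\chi(A)=0$ and that $\mathfrak F$ is US bounded. Then $\rho_{\rm c}(\beta)<1$ for all $\beta<1/(K_G\Gamma(\chi))$. If $A=0$, this holds for all $\beta<1/(4K_G)$, in particular for $\beta=1/7.2$.

*Proof.* See Appendix A.3.

Consider a network of agents with identical stable linear dynamics, $A=I\otimes A_0$, that are coupled through the nonlinearities. By Theorem 3, the LMI finds the exact stability margin up to a factor that depends only on $A_0$, for any number of agents and any coupling. For $A=aI$, the factor is at most $8K_G/(1-|a|)$. For recurrent networks $x(t+1)=B\varphi(Cx(t))$, it is less than $7.2$.

### 4.2 Any linear part

**Theorem 4 (Margin independent of the linear part).** Suppose that $\rho_{\rm s}\le1-\varepsilon$ with $\varepsilon\in(0,1)$. Then
$$
\rho_{\rm c}(\beta)<1\qquad\text{for all}\quad \beta\le\Big(\frac{\varepsilon}{40\,m}\Big)^4 .
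$$

*Proof.* See Appendix A.4.

The state dimension and the block dimensions do not enter. At rates close to one, many samples have similar amplitude, so the construction of Theorem 1 is not available. Instead, we use Bang's lemma from the plank problem [17] to find a trajectory along which the input samples of each active nonlinearity are well separated. A memoryless map can then interpolate the required outputs.

## 5 Induced Incremental Performance

For the $\ell_2$-gain, the condition of [1, Theorem 6] asks for one matrix $M\succ0$ such that
$$
(\mathsf A\xi+\mathsf B\omega)^\top M(\mathsf A\xi+\mathsf B\omega)-\xi^\top M\xi\le\gamma^2\|\omega\|^2-\|C_{\rm z}\xi\|^2 \tag{4}
$$
for all $\xi,\omega$ and all Jacobians $(\mathsf A,\mathsf B)$. It certifies an incremental gain of $\gamma$.

**Corollary 2 (LMI from US dissipativity).** Let $\gamma>0$, $\varepsilon\in[0,1)$, and let $B_{\rm w},C_{\rm z}$ be nonzero. Suppose that every member of $\mathfrak F$ has, at each equilibrium, a radially unbounded storage function $V\ge0$ that satisfies, along all solutions,
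$$
V(x(t+1))\le(1-\varepsilon)^2V(x(t))+\gamma^2\|w(t)-w_*\|^2-\|z(t)-z_*\|^2 .
$$

1. Then (4) is feasible for $\mathsf A\in\mathcal A/23$ and $\mathsf B=B_{\rm w}/23$, with the same $\gamma$.
2. Suppose also that $\varepsilon>0$ and $c_1\|x-x_*\|^2\le V(x)\le c_2\|x-x_*\|^2$, with $c_1,c_2>0$ common to all members and equilibria. Put $\beta=\big(\varepsilon/(40(m+1))\big)^4$. Then (4) is feasible for $\mathsf A\in\mathcal A(\beta)$ and $\mathsf B=B_{\rm w}$, with $\gamma$ replaced by $\gamma/\beta$.

*Proof.* See Appendix A.5.

The storage functions in the hypothesis may be nonquadratic and may differ between members and between equilibria. The conclusion provides a single quadratic one.

## 6 Examples

The first example shows that the time-difference structure discussed in [1, Section 5] does carry information. Its proof uses exponentially weighted difference inequalities of Zames–Falb type, compare [6, 18].

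**Proposition 1 (A loss is unavoidable).** With two scalar nonlinearities:

1. There is a class with three states for which $\rho_{\rm s}\le0.99$ and $\rho_{\rm p}\ge1.8$.
2. For each $\varepsilon\in(0,1/8]$, there is a class with five states for which $\rho_{\rm s}\le1-\varepsilon$ and $\rho_{\rm p}(8\varepsilon)\ge1$.

*Proof.* See Appendix A.6.

Thus the threshold $8$ in Theorem 1 cannot be lowered below $1.8$, and the power of $\varepsilon$ in Theorem 4 cannot be lowered below one.

Next, the converse cannot be deduced from the linear members of the class.

**Proposition 2 (No converse from frozen Jacobians).** For each $\eta\in(0,1)$, there is a class with two scalar nonlinearities such that every matrix in $\mathcal A$ has spectral radius below $\eta$, while a smooth member has an exponentially growing solution under $w\equiv0$.

*Proof.* See Appendix A.7.

Finally, independence of the blocks is needed.

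**Proposition 3 (No converse for general polytopes).** For each $b>0$, there is a polytope of $3\times3$ matrices with joint spectral radius at least $b$ and the following property. Every continuously differentiable map on $\mathbb R^3$ whose Jacobian lies in this polytope reaches its equilibrium in three steps.

*Proof.* See Appendix A.7.

## 7 Conclusions

For classes defined by independent memoryless Lipschitz nonlinearities, the constant-matrix LMI determines the worst-case universal shifted rate up to a universal factor. Sufficiently fast universal shifted convergence of the class forces incremental stability. The loss in the stability margin can be bounded independently of the size of the network or, at a given rate, independently of the linear part.

These results concern the worst case over a class with a global embedding. They do not limit what can be gained from knowing one particular nonlinearity or from regional rate bounds. We have not determined the best constants. The threshold in Theorem 1 lies between $1.8$ and $8$, and the exponent of $\varepsilon$ in Theorem 4 lies between one and four. We also do not know whether Theorem 4 needs its dependence on $m$.

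## Appendix A: Proofs

### A.1 Preliminaries

Besides the bounded real lemma, we use the following published results.

- **(F1)** If $R$ exceeds the joint spectral radius of a compact set of matrices, then there is a norm $N$ with $N(\mathsf Ax)\le RN(x)$ for all $x$ and all $\mathsf A$ in the set [19].
- **(F2)** The joint spectral radius is continuous on compact sets of matrices in the Hausdorff metric. If such a set has no nontrivial common invariant subspace and has joint spectral radius $R$, then there is a norm with $\max_{\mathsf A}N(\mathsf Ax)=RN(x)$ for all $x$ [20, 21].
- **(F3)** For a real matrix $(g_{jl})$ and vectors $v_j,u_l$ in a real Hilbert space [14],
$$
\sum_{j,l}g_{jl}\langle v_j,u_l\rangle\le K_G\max_{s_j,t_l=\pm1}\sum_{j,l}g_{jl}\,s_jt_l\,\|v_j\|\,\|u_l\| .
$$

**Lemma 1.** There is a nonzero seminorm $N$ with $\max_{\mathsf A\in\mathcal A}N(\mathsf Ax)=\rho_{\rm p}N(x)$ for all $x$.

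*Proof.* The set $\mathcal A+\{E\mid\|E\|\le\eta\}$ has no nontrivial common invariant subspace. Normalize its norm $N_\eta$ from (F2) so that its maximum on the Euclidean unit sphere is one. These norms are $1$-Lipschitz. Along a sequence $\eta\downarrow0$, they therefore converge locally uniformly to a nonzero seminorm. The identity passes to the limit by the continuity in (F2). ∎

For a seminorm $N$ and $a\in\mathbb R^m$ with $a\ge0$, define
$$
\Psi(x,a)=\max_{|p|\le a}N(Ax+Bp),\qquad \Lambda(a)=\Psi(0,a).
$$
Both functions are nondecreasing in $a$, and $\Lambda$ is positively homogeneous and subadditive. Moreover,
$$
\Lambda(a)\le\Psi(x,a),\qquad \Psi(x,|Cx|)=\max_{\mathsf A\in\mathcal A}N(\mathsf Ax). \tag{5}
$$
The first relation follows from $2Bp=(Ax+Bp)-(Ax-Bp)$. The second holds because $|p|\le|Cx|$ if and only if $p=\Delta Cx$ for an admissible $\Delta$.

### A.2 Proof of Theorem 1

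We use radial nonlinearities $\varphi_i(q)=\psi_i(\|q\|)$, where $\psi_i$ is a curve on $[0,\infty)$ with $\psi_i(0)=0$. A Lipschitz bound for $\psi_i$ is also one for $\varphi_i$.

*Item 1.* Take $N$ from Lemma 1 and fix $x_0$ with $N(x_0)=1$. Put $r=R(1-3R)/(1-R)$. We show by induction on $T$ that there are $1$-Lipschitz curves $\psi_i$ for which the map
$$f(x)=Ax+\sum_iB_i\psi_i(\|C_ix\|)$$
satisfies $N(f^T(x_0))\ge r^T$. The case $T=0$ is trivial. By (5), every such map is $R$-Lipschitz with respect to $N$.

Given $f$ for the horizon $T$, let $y=f^T(x_0)$ and $a=|Cy|$. Choose $p^*$ with $|p^*|\le a$ and $N(Ay+Bp^*)=RN(y)$. Leave $\psi_i$ unchanged if $a_i=0$. Otherwise, replace it by
$$
\tilde\psi_i(s)=\begin{cases}(s/a_i)\,p_i^*,& s\le a_i,\\ \psi_i(s)-\psi_i(a_i)+p_i^*,& s\ge a_i.\end{cases}
$$
This curve is $1$-Lipschitz and differs from $\psi_i$ by at most $2a_i$. By (5), the new map $\tilde f$ satisfies
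$$N(\tilde f(x)-f(x))\le2\Lambda(a)\le2RN(y)\quad\text{for all }x.$$
Summing a geometric series gives $N(\tilde f^T(x_0)-y)\le2RN(y)/(1-R)$. Since $N(\tilde f(y))=RN(y)$,
$$
N(\tilde f^{T+1}(x_0))\ge RN(y)-\frac{2R^2}{1-R}N(y)=rN(y).
$$
This completes the induction, so $\rho_{\rm s}\ge r$.

*Item 2.* If $\rho(A)\ge1/6$, then $\rho_{\rm s}\ge1/6$. Otherwise, by (F2), there is a $\beta\in(0,1]$ with $\rho_{\rm p}(\beta)=1/6$. Since $\mathfrak F(\beta)\subseteq\mathfrak F$, item 1 gives $\rho_{\rm s}\ge\rho_{\rm s}(\beta)\ge1/10$.

*Item 3.* Fix a small $\eta>0$ and replace $B$ by $B/(1+\eta)$. We may then use $(1+\eta)$-Lipschitz curves. Let $R_\eta$ and $N$ be the joint spectral radius and the seminorm of Lemma 1 for the new $B$. Let $r_\eta$ be the larger root of
$$
\lambda^2=R_\eta\big(\lambda-\kappa(1+\eta)\big).
$$
By (F2), this root is real and exceeds $r$ when $\eta$ is small. Fix a smooth nondecreasing function $\vartheta:[0,1]\to[0,1]$ that equals $0$ near $0$, equals $1$ near $1$, and has $\vartheta'\le1+\eta$.

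We construct levels $b(t)\in\mathbb R^m$ such that, after step $t$, the curve $\psi_i$ is defined on $[0,b_i(t)]$ and has norm at most $b_i(t)$ there. Start with $b_i(-1)=1$ and $\psi_i=0$ on $[0,1]$. Put $\Psi_{-1}=\Lambda(b(-1))$ and choose $x(0)$ with $R_\eta N(x(0))>r_\eta\Psi_{-1}$.

At step $t$, set
$$
b^-=(1+\eta)b(t-1),\qquad b(t)=\max\{b^-,|Cx(t)|\},\qquad \Psi_t=\Psi(x(t),b(t)),
$$
where the maximum is entrywise. Let $p^*$ attain $\Psi_t$, and put $u_i=(1-b_i^-/b_i(t))\,p_i^*$. Then $\|u_i\|\le b_i(t)-b_i^-$ and $|u-p^*|\le b^-$.

Extend $\psi_i$ as a constant up to $b_i^-$. If $b_i(t)>b_i^-$, extend it further by
$$
\psi_i(s)=\psi_i(b_i^-)+\vartheta\Big(\frac{s-b_i^-}{b_i(t)-b_i^-}\Big)u_i,\qquad b_i^-\le s\le b_i(t).
$$
The Lipschitz bound and the norm bound are preserved. The output of the nonlinearities at time $t$ is $v+u$, where $v_i=\psi_i(\min\{\|C_ix(t)\|,b_i^-\})$ and $|v|\le b^-$. Hence $|v+u-p^*|\le2b^-$, and
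$$
N(x(t+1))\ge\Psi_t-2\Lambda(b^-).
$$

If $A=0$, then $-p^*$ is also a maximizer, and $v$ does not depend on this choice of sign. We choose the sign for which $N(B(v+u))\ge N(Bu)\ge\Psi_t-\Lambda(b^-)$.

In both cases, (5) gives
$$
N(x(t+1))\ge\Psi_t-\kappa(1+\eta)\Psi_{t-1},\qquad \Psi_{t+1}\ge R_\eta N(x(t+1)).
$$
We have $\Psi_0\ge R_\eta N(x(0))>r_\eta\Psi_{-1}$. By induction, $\Psi_{t+1}\ge r_\eta\Psi_t$ and $N(x(t+1))\ge(r_\eta/R_\eta)\Psi_t$. So the solution grows at least like $r_\eta^t$.

Finally, $b_i(t)\to\infty$, so each $\psi_i$ is smooth on $[0,\infty)$. It vanishes near zero, so $\varphi_i$ is smooth as well. ∎

### A.3 Proof of Theorems 2 and 3

**Lemma 2.** Let $R,r>0$, and let $N$ be a norm with $N(\mathsf Ax)\le RN(x)$ on $\mathcal A$. Denote the induced matrix norm by $\|\cdot\|_N$. If
$$
\theta:=\beta K_GR\sum_{k\ge1}\|A^{k-1}\|_N\,r^{-k}<1,
$$
then $\rho_{\rm c}(\beta)<r$. For $\beta=0$, the series is assumed to converge.

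*Proof.* Put $G_k=CA^{k-1}B$ and $g_k=R\|A^{k-1}\|_N$. By (5) and $N(Bp)\le\Lambda(|p|)$,
$$
\Lambda(|G_kp|)\le RN(A^{k-1}Bp)\le g_k\Lambda(|p|). \tag{6}
$$
Since all $B_i$ are nonzero, $\Lambda$ extends to a norm on $\mathbb R^m$ that depends only on the absolute values of the entries.

Now let the entries of $p$ lie in a real Hilbert space, and let $|p|$ again be the vector of block norms. Put $q=G_kp$. Choose $y\ge0$ with $y^\top|q|=\Lambda(|q|)$ and $y^\top a\le\Lambda(a)$ for all $a\ge0$. Set $v_i=y_iq_i/\|q_i\|$, or $v_i=0$ if $q_i=0$. Then $\Lambda(|q|)=\langle v,G_kp\rangle$.

By (F3), there are real vectors $v'$ and $p'$ with $|v'|\le y$ and $|p'|=|p|$ such that
$$
\Lambda(|G_kp|)\le K_G\,v'^\top G_kp'\le K_G\,y^\top|G_kp'|\le K_G\,g_k\,\Lambda(|p|). \tag{7}
$$
The last step uses (6).

Apply (7) to entries in $\ell_2(\mathbb Z;\mathbb R^J)$, with $J$ arbitrary, and define $q(t)=\beta\sum_kr^{-k}G_kp(t-k)$. Shifts are isometries, so
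$$
\Lambda(|q|)\le\theta\,\Lambda(|p|). \tag{8}
$$
Let $\mathcal S\subset\mathbb R^m$ consist of the vectors $(\|q_i\|^2-\|p_i\|^2)_i$ with $\sum_i\|p_i\|^2=1$, over all $J$. This set is bounded. It is convex, because we can stack $\sqrt\lambda\,p$ and $\sqrt{1-\lambda}\,\tilde p$.

The closure of $\mathcal S$ does not meet the nonnegative orthant. Otherwise, limits $a$ of $|p|$ and $b$ of $|q|$ would satisfy $b\ge a$ and $a\neq0$, which contradicts (8). Strict separation gives $d\ge0$ with $\sup_{s\in\mathcal S}d^\top s<0$. Since $\mathcal S$ is bounded, we can take all $d_i>0$.

Thus the system $(A/r,\beta B/r,C)$ has $\ell_2$-gain below one in the norms weighted by $d$. The matrix $A/r$ is Schur because the series converges. The strict bounded real lemma now gives (3) with strict inequality for $(x,p)\ne0$. Hence $\rho_{\rm c}(\beta)<r$. ∎

For Theorem 2, take any $R>\rho_{\rm p}$ and a norm from (F1). Since $A\in\mathcal A$, we have $\|A^{k-1}\|_N\le R^{k-1}$. For $\beta=1$ and $r>(1+K_G)R$, this gives $\theta\le K_GR/(r-R)<1$. If $A=0$, then $\theta=K_GR/r$. Letting $R\downarrow\rho_{\rm p}$ proves both claims.

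For Theorem 3, item 3 of Theorem 1 gives $\rho_{\rm p}\le8$. For $R>8$, a norm from (F1) satisfies $\|A^{k-1}\|_N\le\sum_j|\alpha_{kj}|R^j$. With $r=1$, the resulting bound on $\theta$ tends to $\beta K_G\Gamma(\chi)<1$ as $R\downarrow8$. If $A=0$, then $\rho_{\rm p}\le4$ and $\theta=\beta K_GR$, and we let $R\downarrow4$. ∎

### A.4 Proof of Theorem 4

Put $G_{ij,k}=C_iA^{k-1}B_j$. Since $\rho(A)\le\rho_{\rm s}<e^{-\varepsilon}$, the maxima
$$
W_{ij}(\tau)=\max_{k\ge1}\|G_{ij,k}\|e^{k\tau}
$$
are attained and continuous for $\tau\in[\varepsilon/4,3\varepsilon/4]$. Regard $W_{ij}(\tau)$ as the weight of an edge from $j$ to $i$. Let $\nu(\tau)$ be the largest geometric mean of the weights along a simple cycle, loops included.

For each positive $\nu'\ge\nu(\tau)$, there are $s_i>0$ with
$$
W_{ij}(\tau)s_j\le\nu's_i\quad\text{for all }i,j. \tag{9}
$$
This is the scaling of [22]: take for $s_i$ the largest product of the weights $W/\nu'$ along a path that ends at $i$, the empty path included. If $\nu'=\nu(\tau)$, then equality holds along each maximizing cycle.

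*Step 1: reduction to a bound on $\nu$.* Scale the channels by (9) at $\tau=\varepsilon/4$. Each block of the transfer matrix of $(A,B,C)$ then has $H_\infty$ norm at most $4\nu'/\varepsilon$, and the whole matrix has norm at most $4m\nu'/\varepsilon$. By the bounded real lemma, $\rho_{\rm c}(\beta)<1$ if $4\beta m\,\nu(\varepsilon/4)<\varepsilon$. Since $4\cdot512000<40^4$, it suffices to prove
$$
\nu(\varepsilon/4)\le512000\,m^3/\varepsilon^3. \tag{10}
$$
We may assume that $\nu(\varepsilon/4)>0$.

*Step 2: a cycle with short delays.* Let $\tau$ maximize $(3\varepsilon/4-\tau)^4\nu(\tau)$ on $[\varepsilon/4,3\varepsilon/4]$. Put $h=3\varepsilon/4-\tau\in(0,\varepsilon/2]$ and $\nu=\nu(\tau)$.

Fix a maximizing cycle, and on each of its edges fix a maximizing delay $k$. Let $\bar k$ be the mean of these delays. Then $\nu(\tau+\sigma)\ge\nu e^{\sigma\bar k}$, so $(h-\sigma)^4e^{\sigma\bar k}\le h^4$ for $0<\sigma<h$. Letting $\sigma\downarrow0$ gives $\bar k\le4/h$. Every chosen delay is therefore at most
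$$
L:=4m/h\ge8m/\varepsilon .
$$
Put $y=\tau-1/L\in[\varepsilon/8,3\varepsilon/4]$ and $r=e^{-y}$. Note that $r>1-\varepsilon$.

From here on, $i$ and $j$ range over the nodes of the cycle. For each of its edges $j\to i$, with chosen delay $k$, take unit vectors $u_i,v_j$ with $u_i^\top G_{ij,k}v_j=\|G_{ij,k}\|$. This defines one $u_i$ and one $v_i$ for each node. With $s$ from (9) at $\tau$ and $\nu'=\nu$, put
$$
g_{ij,k}=\frac{s_j}{\nu s_i}\,r^{-k}\,u_i^\top G_{ij,k}v_j .
$$
Then $|g_{ij,k}|\le e^{-k/L}$ for all $i,j,k$. For each $i$, at least one of these coefficients is $1/e$ or larger.

For scalar sequences $\pi_j\in\ell_2(\mathbb Z)$, define
$$
Q_i(t)=\sum_j\sum_{k\ge1}g_{ij,k}\,\pi_j(t-k).
$$

*Step 3: separating the samples.* Put
$$
\delta=\frac{\varepsilon}{2000\,mL^2},\qquad J=\Big\lceil\frac1y\log\frac{2mL}{\delta}\Big\rceil .
$$
Since $L\ge8m/\varepsilon\ge8$, we have $\log(2mL/\delta)\le\log2000+6\log L\le3L$. Hence $J\le25L/\varepsilon$.

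Fix a horizon $T$. Consider the finitely many linear functionals of $\pi$ given by
$$
Q_i(t)\quad\text{and}\quad Q_i(t)-r^lQ_i(t+l),\qquad 0\le t\le T,\quad 1\le l\le J.
$$
Let $f_1,f_2,\dots$ be their representing vectors. Those of the first kind have norm at least $1/e$. By shift invariance and the triangle inequality, those of the second kind have norm at least $(1-r^l)/e$.

Following Bang [17], choose signs $\epsilon_a$ that maximize the norm of
$$\pi=\delta\sum_a\epsilon_af_a/\|f_a\|^2 .$$
Changing one sign cannot increase this norm. This gives $\epsilon_a\langle\pi,f_a\rangle\ge\delta$ for every $a$.

Next we bound the coordinates of $\pi$. Fix a coordinate, a node $i$, and either the first kind of functional or one value of $l$. The absolute values of that coordinate of the corresponding vectors sum over $t$ to at most $2\sum_ke^{-k/L}\le2L$. Using $(1-e^{-\sigma})^{-2}\le2+2/\sigma^2$ for $\sigma>0$, we obtain
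$$
|\pi_j(t)|\le2e^2\delta mL\,\Big(1+2J+\frac4{y^2}\Big)\le2e^2\delta mL\cdot\frac{83L}{\varepsilon}\le1
$$
for all $j$ and $t$. It follows that $|Q_i(t)|\le mL$, so $r^l|Q_i(t+l)|\le\delta/2$ for $l>J$. Therefore
$$
|Q_i(t)|\ge\delta,\qquad |Q_i(t)-r^lQ_i(t+l)|\ge\delta/2\qquad(0\le t\le T,\ l\ge1). \tag{11}
$$

*Step 4: interpolation.* Put $p_j(t)=s_jr^t\pi_j(t)v_j$ on the cycle and $p_j=0$ off the cycle. Define $x(t)=\sum_{k\ge1}A^{k-1}Bp(t-k)$. Since $\rho(A)<r$, this series converges, and $\|x(0)\|$ is bounded independently of $T$. Also,
$$x(t+1)=Ax(t)+Bp(t),\qquad u_i^\top C_ix(t)=\nu s_ir^tQ_i(t).$$

Suppose that $\nu\ge4/\delta$. By (11), the origin and the points
$$
\big(\nu s_ir^tQ_i(t),\ s_ir^t\pi_i(t)\big),\qquad0\le t\le T,
$$
have pairwise slopes of absolute value at most $4/(\nu\delta)\le1$. So they lie on the graph of a $1$-Lipschitz function $\psi_i:\mathbb R\to\mathbb R$.

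Take $\varphi_i(q)=\psi_i(u_i^\top q)v_i$ on the cycle and $\varphi_i=0$ elsewhere. Then $x$ solves (1) on $[0,T]$ with $\beta=1$ and $w\equiv0$. By (11), $\|x(T)\|\ge cr^T$, with $c>0$ independent of $T$. As $T$ is arbitrary, $\rho_{\rm s}\ge r>1-\varepsilon$, which contradicts the hypothesis.

Hence $\nu<4/\delta=128000\,m^3/(h^2\varepsilon)$. By the choice of $\tau$,
$$
\nu(\varepsilon/4)\le(2h/\varepsilon)^4\nu\le(2h/\varepsilon)^2\nu<512000\,m^3/\varepsilon^3,
$$
which is (10). ∎

### A.5 Proof of Corollary 2

Add a channel with $B_0=B_{\rm w}/\gamma$ and $C_0=C_{\rm z}$. This closes the loop by $w=\varphi_0(z)/\gamma$. Around any equilibrium of the enlarged class, $\gamma\|w-w_*\|\le\|z-z_*\|$. Hence $V(x(t+1))\le(1-\varepsilon)^2V(x(t))$.

The enlarged class is therefore US bounded, and by Corollary 1 it satisfies (3) with $r=23$. Substitute $x=\xi$, $p_0=\gamma\omega$ and $p_i=\Delta_iC_i\xi$ for $i\ge1$. Dividing by $d_0$ gives item 1 with the matrix $23^2M/d_0$.

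Under the hypotheses of item 2, the enlarged class has US rate at most $1-\varepsilon$. By Theorem 4, it satisfies (3) with $r=1$ and the stated $\beta$. The same substitution with $p_0=(\gamma/\beta)\omega$ gives item 2. ∎

### A.6 Proof of Proposition 1

Let $\zeta$ denote the unit delay, and let $\varrho\in(0,1)$ and $\sigma=\varrho^2$. Take $P_i(\zeta)=1-a_i\zeta^{k_i}$ with $1\le k_i\le3$ and $a_i\in\{0,\sigma^{k_i}\}$. Write $q_i=C_ix$ and $p_i=\varphi_i(q_i)$. Let $(A,B,C)$ be formed from minimal realizations of
$$
q_1=\varrho\,\zeta\,\frac{P_2(\zeta)}{P_1(\zeta)}\,p_2,\qquad q_2=\varrho\,\zeta\,\frac{P_1(\zeta)}{P_2(\zeta)}\,p_1 .
$$
Then $\rho(A)\le\sigma$.

We first show that $\rho_{\rm s}\le\varrho$. Put $U_i=P_iq_i$, $Y_i=P_ip_i$ and $e_i=q_i^2-p_i^2\ge0$. The identity
$$(u-av)^2=a(u-v)^2+(1-a)(u^2-av^2)$$
and the Lipschitz bound between the times $t$ and $t-k_i$ give
$$
U_i(t)^2-Y_i(t)^2\ge(1-a_i)\big(e_i(t)-a_ie_i(t-k_i)\big).
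$$
For $t\ge5$, the linear part gives $\|U(t)\|=\varrho\|Y(t-1)\|$. Multiply the inequality by $\varrho^{-2t}$ and sum over $i$ and $5\le t\le T$. The left side telescopes. The right side is bounded below by terms with $t\le4$.

This yields $\|Y(T)\|\le c\varrho^T\|x(0)\|$, with $c$ independent of the nonlinearities. The filters $1/P_i$ and the matrix $A$ have all poles of modulus at most $\sigma<\varrho$. So $p$ and $x$ obey bounds of the same form, and $\rho_{\rm s}\le\varrho$.

To bound $\rho_{\rm p}$ from below, note that any trajectory of the linear part with $|p(t)|\le\beta|q(t)|$ is a trajectory of the embedding $\mathcal A(\beta)$.

*Item 1.* Take $\varrho=0.99$, $P_1=1-\sigma\zeta$ and $P_2=1$, which gives three states. Let $r=1.8$ and $p_2(t)=r^t$, with response $q_1(t)=\varrho r^t/(r-\sigma)$. Put $p_1(t)=(-1)^tq_1(t)$. Its response satisfies
$$
|q_2(t)|=\frac{\sigma(r+\sigma)}{r^2(r-\sigma)}\,r^t\ge r^t .
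$$
Hence $\rho_{\rm p}\ge1.8$.

*Item 2.* Take $\varrho=1-\varepsilon$, $P_1=1-\sigma^2\zeta^2$ and $P_2=1-\sigma^3\zeta^3$. After cancelling $1-\sigma\zeta$, there are five states. The steady-state response to $p_2(t)=(-1)^t$ satisfies
$$
|q_1(t)|=\frac{\varrho(1-\sigma+\sigma^2)}{1-\sigma}\ge\frac1{8\varepsilon}.
$$
At the frequency $2\pi/3$, the gain from $p_1$ to $q_2$ is
$$
g=\frac{\varrho}{1-\sigma}\sqrt{\frac{1-\sigma+\sigma^2}{1+\sigma+\sigma^2}}\ge\frac{7/8}{2\sqrt3\,\varepsilon}\ge\frac1{4\varepsilon}.
$$
Choose for $p_1$ the unit sinusoid whose response is $q_2(t)=g\cos(2\pi t/3)$. Then $|q_2(t)|\ge g/2$. So $|p(t)|\le8\varepsilon|q(t)|$ along a nonzero periodic trajectory, and $\rho_{\rm p}(8\varepsilon)\ge1$. ∎

### A.7 Proof of Propositions 2 and 3

*Proposition 2.* Put $c=\eta/2$ and choose $K$ with $ce^{K/9}>9$. Let $E$ be a Taylor polynomial of the exponential function, of such high degree that $cE(K/9)\ge9$ and $|E(K\zeta)E(-K\zeta)|\le2$ for $|\zeta|\le1/\eta$. Realize
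$$
q_1=c\,\zeta E(K\zeta)\,p_2,\qquad q_2=c\,\zeta E(-K\zeta)\,p_1
$$
by delay lines. If $1/\zeta$ is a nonzero eigenvalue of $A+B\Delta C$, then $\Delta_1\Delta_2c^2\zeta^2E(K\zeta)E(-K\zeta)=1$. This is impossible for $|\zeta|\le1/\eta$, so all spectral radii are below $\eta$.

On the other hand, the signals $p_1(t)=(-9)^t$ and $p_2(t)=9^t$ satisfy $|p(t)|\le|q(t)|$. Hence $\rho_{\rm p}\ge9$, and item 3 of Theorem 1 applies.

*Proposition 3.* Consider the polytope of matrices
$$
F(\delta_1,\delta_2)=\begin{bmatrix}0&\delta_1&0\\ \delta_2&0&\delta_1\\0&-\delta_2&0\end{bmatrix},\qquad|\delta_1|,|\delta_2|\le b .
$$
Since $F(b,0)F(0,b)=b^2\,\mathrm{diag}(1,-1,0)$, its joint spectral radius is at least $b$.

Suppose that the Jacobian of $f$ lies in this polytope. Then $f_1$ and $f_3$ depend only on $x_2$, and $f_2$ depends only on $(x_1,x_3)$. The identities $f_1'=\partial_3f_2$ and $f_3'=-\partial_1f_2$ force the Jacobian to be constant. So $f$ is affine, and $F^3=0$ proves the claim. ∎
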